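\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\title{Grading with a large jury:\\ weighted phantoms up to logarithmically many ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A jury grades a candidate on a finite scale, and some jurors abstain or vote blank. Laraki and Varloot showed that a strategy-proof grading function is given by a max--min formula with exponentially many phantom-mappings, which may depend jointly on the ballots of all the voters who gave no grade. They expressed consistency as a system of inequalities between these mappings.

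We show that the phantom-mappings of consistent rules can be replaced by weighted votes, at a cost of few ballots, in two settings. First, suppose that the input and output scales coincide and that the function is strategy-proof, unanimous and consistent. Then there is a weighted grading function whose grade, at every profile, lies between two grades that the original function gives after at most $O(\log n)$ of the $n$ jurors change their ballots. Second, unanimity and equal scales can be dropped if merging two electorates always gives a grade between their two grades. The non-graders then act through a sum of individual proxy scores, and the bound is $O(\log(nk))$ for $n$ voters with at most $k$ ballots each.

The electorate is finite and we do not assume anonymity. In both settings an exact weighted formula is impossible, and without consistency the error can be linear in $n$.
\end{abstract}

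\section{Introduction}

If the morning panel and the afternoon panel both find a project Good, should the full jury be allowed to find it Poor? Most regulators would say no, and this requirement is called consistency. They would also like no juror to gain by misreporting a grade. But they may not want to treat all the jurors alike, since some are experts and others are not.

One way to meet these demands is to give each juror a weight and take a weighted median. Are there very different ways? When voters are anonymous and can be duplicated at will, a classical argument turns consistency into convexity, and a separating hyperplane provides the weights. A real jury consists of finitely many distinct people, and two panels can be merged only if they share no member. The classical argument then does not apply. We show that its conclusion survives up to a logarithmic number of ballots.

\medskip
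\noindent\textbf{Main contributions and literature.}
We work in the model of Laraki and Varloot \cite{LV}, which adds voting rights, blank votes and abstention to the grading theory of Balinski and Laraki \cite{BL}. Their general characterization \cite[Theorem 3.3]{LV} extends the max--min formula of Moulin \cite{Moulin}. With $n$ jurors it uses $3^n$ phantom-mappings. Their characterization of consistency constrains these mappings but does not say what they look like. For finite scales, our results are the following.
\begin{itemize}
\item Under strategy-proofness, unanimity and consistency, with equal input and output scales, the phantom-mappings can be replaced by two weights per juror and one quota for each grade. The error is $O(\log n)$ ballots at every profile, with an absolute constant (Theorem \ref{main}(a)).
\item Under strategy-proofness and a betweenness form of consistency, the joint influence of the non-graders can be replaced by a sum of individual proxy scores. The error is $O(\log(nk))$ ballots for $n$ voters with at most $k$ ballots each (Theorem \ref{main}(b)). Individual proxies are a design choice in \cite{LV}. Here a weighted version of them is derived from axioms.
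\item The error cannot be zero. It can be linear if either consistency or unanimity is removed from the first result (Section \ref{sec:sharp}).
\end{itemize}
Both representations follow from a theorem on yes/no decisions that assumes only consistency (Theorem \ref{binary}).

The link between consistency and additive scores goes back to Smith \cite{Smith} and Young \cite{Young}; see also Myerson \cite{Myerson}. The closest results on ordered scales are those of Jennings, Laraki, Puppe and Varloot \cite{JLPV}, who describe anonymous, strategy-proof and consistent rules by a grading curve, and of Lederer \cite{Lederer}, who treats interval ballots. These explicit descriptions are exact, but they use anonymity and an unbounded population. Without anonymity, \cite{JLPV} and \cite{LV} give conditions on the phantoms rather than a formula for them.

Exact weightedness is characterized by robustness to trades among arbitrarily many coalitions \cite{TZ,FZ}. Einy and Haimanko \cite{EH} obtain approximate weightedness for simple games with large classes of players from robustness to trades between two coalitions. Consistent rules need not have even that property (Proposition \ref{chair}). Our theorem is also an ordinal relative of the theorem of Kalton and Roberts \cite{KR} on nearly additive set functions, which we do not use.

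The proof borrows three known ideas. It uses the Borsuk--Ulam theorem as in consensus halving \cite{SS}, applied to independent random roundings as in \cite{DF}. It colours cycles alternately, as in Bene\v{s} networks \cite{Benes}. It halves an average repeatedly at a logarithmic total cost, as in the theory of approximate convexity \cite{Cholewa}. The further difficulty here is that no numerical scale is available to measure rounding errors. We construct small groups of voters that can compensate for any change of one remaining ballot.

\medskip
\noindent\textbf{Structure of the paper.}
Section 2 fixes the notations and Section 3 defines weighted grading functions. Section 4 gives the main theorem. Section 5 examines its hypotheses, Section 6 treats symmetric juries and ranking, and Section 7 concludes. The theorem on yes/no decisions is proved in the appendix.

\section{Notations}

The grading axioms below concern one candidate at a time, so we fix a candidate $J$.
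\begin{itemize}
\item $\cN$ is the finite set of voters. Voter $i$ may vote on a finite set $\cC_i$ of candidates. The \emph{jury} $\cD=\{i: J\in\cC_i\}$ is assumed nonempty.
\item $\cA\subseteq\cB$ are the finite, totally ordered scales of input and output grades. A \emph{threshold} is a grade $t\in\cB$ with $t>\min\cB$.
\item A \emph{ballot} $v_i$ gives each candidate in $\cC_i$ a grade in $\cA$, a blank vote or an abstention. A \emph{profile} $\bv$ lists one ballot per voter. The entirely blank ballot is written $0$ and stands for a voter who has been removed.
\item Two profiles are \emph{disjoint} if each voter casts $0$ in at least one of them. Their merger is written $\bv+\bw$.
\item $T(\bv)=\{i\in\cD: v_i(J)\in\cA\}$ is the set of \emph{graders}, and $S_t(\bv)=\{i\in T(\bv): v_i(J)\ge t\}$. All other voters, jurors or not, are \emph{non-graders}.
\item $\varphi(\bv)\in\cB$ is the final grade of $J$. If a rule gives $J$ no grade for lack of votes, we read the outcome as $\min\cB$.
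\item For $H\subseteq\cD$, the profiles $\bv^{H\downarrow}$ and $\bv^{H\uparrow}$ are obtained from $\bv$ by letting every member of $H$ give $J$ the grade $\min\cA$ and $\max\cA$, respectively.
\item $L(n,k)=4000\lceil\log_2(n^2k)\rceil$. We have not tried to optimize the constant.
\end{itemize}

\section{Strategy-proofness and weighted phantoms : SP}

\subsection{The max--min formula}

\begin{definition}[Strategy-proofness : SP]
The function $\varphi$ is SP if, whenever $\bv$ and $\bw$ differ only in the ballot of a voter $i$ who grades $J$ in both,
\[
\varphi(\bv)>v_i(J)\Rightarrow\varphi(\bw)\ge\varphi(\bv),
\qquad
\varphi(\bv)<v_i(J)\Rightarrow\varphi(\bw)\le\varphi(\bv).
\]
\end{definition}

By \cite[Theorem 3.3]{LV}, an SP function has the form
\begin{equation}\label{maxmin}
\varphi(\bv)=\max_{S\subseteq T}\ \min\bigl(\{v_i(J):i\in S\}\cup\{\omega_S^T(\bv)\}\bigr),
\qquad T=T(\bv).
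\end{equation}
The \emph{phantom-mappings} $\omega_S^T$ take values in $\cB$, depend only on the ballots outside $T$, and are nondecreasing in $S$. We will use the equivalent description by thresholds, familiar from voting by issues (see \cite{JLPV}).

\begin{lemma}\label{threshold}
The function $\varphi$ is SP iff the following holds for every $t\in\cB$. If $\bv$ and $\bw$ have the same graders and the same ballots of non-graders, and $S_t(\bv)\subseteq S_t(\bw)$, then $\varphi(\bv)\ge t$ implies $\varphi(\bw)\ge t$.
\end{lemma}

\begin{proof}
Assume SP. We may change one grader $i$ at a time. Suppose $\varphi(\bv)\ge t>\varphi(\bw)$. SP at $\bv$ excludes $v_i(J)<t$, and SP at $\bw$ excludes $w_i(J)\ge t$. So $i\in S_t(\bv)\setminus S_t(\bw)$, a contradiction.

Conversely, if $\varphi(\bv)>v_i(J)$, take $t=\varphi(\bv)$: a deviation of $i$ can only enlarge $S_t$. If $\varphi(\bv)<v_i(J)$, take for $t$ the successor of $\varphi(\bv)$: a deviation of $i$ can only shrink $S_t$.
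\end{proof}

\subsection{The weighted grading functions}

\begin{definition}[Weighted grading function]
A \emph{weighted vote} at the threshold $t$ is an expression
\[
\Delta_t(S,T,\bv)=\sum_{i\in S}a_i^t+\sum_{i\in T\setminus S}b_i^t+\sum_{i\in\cN\setminus T}s_i^t(v_i)-c^t,
\]
with real weights $a_i^t\ge b_i^t$, real \emph{proxy scores} $s_i^t(v_i)$ and a real quota $c^t$. It \emph{passes at} $\bv$ if $\Delta_t(S_t(\bv),T(\bv),\bv)>0$. Given one weighted vote per threshold, the \emph{weighted grading function} $\psi$ is the right side of \eqref{maxmin} with
\begin{equation}\label{phantom}
\omega_S^T(\bv)=\max\bigl(\{\min\cB\}\cup\{t:\Delta_t(S,T,\bv)>0\}\bigr).
\end{equation}
It is \emph{proxy-free} if all proxy scores are zero and $a_i^t\ge0\ge b_i^t$ for all $i$ and $t$.
\end{definition}

These phantom-mappings are nondecreasing in $S$. Hence
\begin{equation}\label{level}
\psi(\bv)\ge\alpha\iff\omega_{S_\alpha(\bv)}^{T(\bv)}(\bv)\ge\alpha,
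\end{equation}
and $\psi$ is SP by Lemma \ref{threshold}.

\begin{definition}[Approximation in ballots]
We say that $\psi$ is \emph{within $\ell$ ballots of} $\varphi$ if, for every profile $\bv$, there are profiles $\bv^-$ and $\bv^+$, each differing from $\bv$ in at most $\ell$ ballots, such that
\[\varphi(\bv^-)\le\psi(\bv)\le\varphi(\bv^+).\]
\end{definition}

In particular, $\psi(\bv)=\varphi(\bv)$ whenever no $\ell$ voters can change the grade given by $\varphi$ at $\bv$. The next lemma lets us treat the thresholds separately.

\begin{lemma}\label{assemble}
Let $\varphi$ be SP. Suppose each threshold $t$ has a weighted vote with the following property: for every $\bv$, one can change at most $\ell$ ballots so that $\varphi\ge t$ if the vote passes at $\bv$, and $\varphi<t$ if it does not. Suppose also that $a_i^t=b_i^t$ when $t>\max\cA$. Then $\psi$ is within $\ell$ ballots of $\varphi$.
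\end{lemma}

\begin{proof}
Let $\alpha=\psi(\bv)$. If $\alpha=\max\cB$, take $\bv^-=\bv$. Otherwise the vote at the successor of $\alpha$ does not pass at $\bv$, by \eqref{level}, and the hypothesis gives $\bv^-$.

If $\alpha=\min\cB$, take $\bv^+=\bv$. Otherwise $\Delta_t(S_\alpha(\bv),T(\bv),\bv)>0$ for some $t\ge\alpha$. Let $\bv^*$ be obtained by raising the grades of $S_\alpha(\bv)$ to $\max\cA$. Either $S_t(\bv^*)=S_\alpha(\bv)$, or $t>\max\cA$ and $\Delta_t$ does not depend on $S$. So the vote at $t$ passes at $\bv^*$, and changing at most $\ell$ ballots of $\bv^*$ gives $\varphi\ge t\ge\alpha$. Now give all the voters not involved in this change their ballots from $\bv$. The set $S_\alpha$ is unaffected, so $\varphi\ge\alpha$ still holds by Lemma \ref{threshold}.
\end{proof}

\section{Consistency : OC and BC}

\subsection{Two forms of consistency}

The first two properties are those of \cite{LV}.

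\begin{definition}[Unanimity : U]
The function $\varphi$ satisfies U if $\varphi(\bv)=\alpha$ whenever there is at least one grader and all graders give $J$ the grade $\alpha$.
\end{definition}

\begin{definition}[Outer consistency : OC]
The function $\varphi$ satisfies OC if, for disjoint profiles, $\varphi(\bv)=\varphi(\bw)$ implies $\varphi(\bv+\bw)=\varphi(\bv)$.
\end{definition}

\begin{definition}[Betweenness consistency : BC]
The function $\varphi$ satisfies BC if, for disjoint profiles,
\begin{equation}\label{between}
\min(\varphi(\bv),\varphi(\bw))\le\varphi(\bv+\bw)\le\max(\varphi(\bv),\varphi(\bw)).
\end{equation}
\end{definition}

BC implies OC. It appears in \cite{LV} as an inequality between phantom-mappings, and it covers the consistent phantom-proxy mechanisms of that paper. Such a mechanism selects the $g(p)$-th smallest element of a pool of $p$ grades and proxy votes. The criterion for OC given there is $g(p+p')-g(p)-g(p')\in\{-1,0\}$. Counting the elements of the merged pool on each side of a threshold then gives \eqref{between}.

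\begin{lemma}\label{ocbc}
Let $\cA=\cB$ and let $\varphi$ satisfy SP, U and OC. Then \eqref{between} holds whenever both profiles contain a grader.
\end{lemma}

\begin{proof}
Let $t=\min(\varphi(\bv),\varphi(\bw))$. Lower to $t$ all the grades of $J$ above $t$, obtaining $\bv'$ and $\bw'$. By Lemma \ref{threshold}, both outcomes remain at least $t$. Both are also at most $t$, since raising all the grades to $t$ cannot lower the outcome and gives $t$ by U. So OC gives $\varphi(\bv'+\bw')=t$, and Lemma \ref{threshold} gives $\varphi(\bv+\bw)\ge t$. The other inequality follows by reversing the scale.
\end{proof}

\subsection{Consistent yes/no decisions}

Let each voter $i$ of a finite set $N$ have a finite set $X_i$ of ballots, containing $0$. A \emph{decision} is a map $\chi:\prod_i X_i\to\{0,1\}$. It is \emph{consistent} if, for disjoint $x$ and $y$, the equality $\chi(x)=\chi(y)$ implies $\chi(x+y)=\chi(x)$. A profile is \emph{on} $V\subseteq N$ if it is $0$ outside $V$.

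\begin{theorem}[Consistent decisions]\label{binary}
Let $\chi$ be a consistent decision with at most $n\ge1$ voters and at most $k\ge2$ ballots per voter. There are a set $H$ of at most $L(n,k)$ voters, two profiles $h^-,h^+$ on $H$, scores $s_i:X_i\to\mathbb R$ with $s_i(0)=0$, and $c\in\mathbb R$ such that, for every $x$ on $N\setminus H$,
\begin{equation}\label{sandwich}
\chi(x+h^-)=1\ \Longrightarrow\ \sum_{i\notin H}s_i(x_i)>c\ \Longrightarrow\ \chi(x+h^+)=1.
\end{equation}
If the sets $X_i$ are partially ordered and $\chi$ is nondecreasing, the scores can be chosen nondecreasing. (Proof in Appendix \ref{app:proof}.)
\end{theorem}

The committee $H$ and its two profiles are fixed once and for all. They do not depend on $x$.

\subsection{The weighted representation}

\begin{theorem}[Weighted representation]\label{main}
Let $\varphi$ be SP.
\begin{enumerate}
\item[(a)] Suppose that $\cA=\cB$ and that $\varphi$ satisfies U and OC. Let $n=\#\cD$. Then some proxy-free weighted grading function $\psi$ is within $L(n,3)+1$ ballots of $\varphi$. Moreover, there is a set $H$ of at most $(\#\cA-1)(L(n,3)+1)$ jurors such that
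\[
\varphi(\bv^{H\downarrow})\le\psi(\bv)\le\varphi(\bv^{H\uparrow})\qquad\text{for every profile }\bv.
\]
\item[(b)] Suppose that $\varphi$ satisfies BC. Let $n=\#\cN$ and let each voter have at most $k$ ballots. Then some weighted grading function is within $L(n,k)$ ballots of $\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (b). Fix a threshold $t$. For each juror, identify all the ballots that grade $J$ at least $t$ with one ballot \emph{high}, and all those that grade $J$ below $t$ with one ballot \emph{low}. Keep the other ballots distinct, and impose only the order relation low $<$ high. By Lemma \ref{threshold}, the indicator of $\varphi\ge t$ is a well-defined nondecreasing decision. By BC it is consistent.

Apply Theorem \ref{binary}, and give score zero to the committee. Put $a_i^t=s_i(\text{high})$ and $b_i^t=s_i(\text{low})$; if only one of these ballots exists, use its score for both weights. Take the remaining scores as proxy scores. By \eqref{sandwich}, this weighted vote satisfies the hypothesis of Lemma \ref{assemble}, and (b) follows.

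For (a), set aside one juror $i_0$ and fix a threshold $t$. Give each other juror the three ballots low $<0<$ high. For a profile $x$ of such ballots, with all remaining voters casting $0$, put $\chi(x)=1$ iff $x\ne0$ and $\varphi(x)\ge t$. This is well defined by Lemma \ref{threshold} and consistent by Lemma \ref{ocbc}. By U, a single high ballot gives $1$ and a single low ballot gives $0$. Consistency therefore makes $\chi$ nondecreasing.

Apply Theorem \ref{binary}, and let $H_t$ be its committee together with $i_0$. The scores define a weighted vote without proxy scores, with $a_i^t\ge0\ge b_i^t$ and with zero weights on $H_t$. Let $H=\bigcup_tH_t$. We claim that, for $H'\in\{H_t,H\}$,
\begin{equation}\label{claim}
\varphi(\bv^{H'\uparrow})\ge t\ \text{ if this vote passes at }\bv,
\qquad
\varphi(\bv^{H'\downarrow})<t\ \text{ otherwise.}
\end{equation}
Let $x$ record the high and low grades of $\bv$ outside $H_t$.

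If the vote passes, write $\bv^{H'\uparrow}=\bw+\bw'$, where $\bw$ contains the ballots of the graders other than $i_0$. Read as a profile of high, low and zero ballots, $\bw$ is at least $x+h^+$. Hence $\bw\neq0$ and $\varphi(\bw)\ge t$. The only grader in $\bw'$ is $i_0$, so $\varphi(\bw')=\max\cA$ by U. Lemma \ref{ocbc} gives the first half of \eqref{claim}.

If the vote does not pass, decompose $\bv^{H'\downarrow}$ in the same way. Now $\bw$ is at most $x+h^-$, so $\bw=0$ or $\varphi(\bw)<t$. Also $\varphi(\bw')=\min\cA<t$. This gives the second half.

With $H'=H_t$, Lemma \ref{assemble} shows that $\psi$ is within $L(n,3)+1$ ballots of $\varphi$. For the last assertion use $H'=H$, and let $\alpha=\psi(\bv)$. If $\alpha<\max\cB$, the vote at the successor of $\alpha$ does not pass, so $\varphi(\bv^{H\downarrow})\le\alpha$. If $\alpha>\min\cB$, a vote at some $t\ge\alpha$ passes at the profile $\bv^*$ from the proof of Lemma \ref{assemble}. Thus $\varphi((\bv^*)^{H\uparrow})\ge\alpha$, and $\varphi(\bv^{H\uparrow})\ge\alpha$ by Lemma \ref{threshold}.
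\end{proof}

If each voter is assigned at most $q$ candidates, we may take $k=(\#\cA+2)^q$ in (b). The error is then $O(\log n+q\log(\#\cA+2))$, however many candidates there are in total.

\section{The role of each property}\label{sec:sharp}

\subsection{No exact formula}

Every unanimous rule of Moulin can be embedded in a consistent rule by adding one juror.

\begin{proposition}\label{chair}
Let $\cA=\cB$. Let $F$ be an SP and unanimous rule for jurors $1,\dots,n-1$ who all give a grade. There is a function $\varphi$ for jurors $1,\dots,n$, satisfying SP, U and BC, which equals $F$ when all jurors grade and juror $n$ gives $\min\cA$. Consequently the error in either part of Theorem \ref{main} cannot be replaced by zero.
\end{proposition}

\begin{proof}
If juror $n$ grades, let $\varphi$ be the maximum of that grade and $F$, where $F$ reads missing grades as $\min\cA$. Otherwise let $\varphi$ be the highest grade given, or $\min\cA$ if there is none. U is immediate and SP follows from Lemma \ref{threshold}.

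Fix a threshold $t$. If juror $n$ grades below $t$, then $\varphi\ge t$ iff $S_t$ belongs to a fixed upward closed family of nonempty sets. In all other cases $\varphi\ge t$ iff $S_t\ne\emptyset$. So merging preserves $\varphi\ge t$. Among two disjoint profiles with $\varphi<t$, one in which juror $n$ does not grade has $S_t=\emptyset$. So merging also preserves $\varphi<t$. This proves BC.

Now take $\cA=\{0,1\}$ and $F=\max(\min(v_1,v_2),\min(v_3,v_4))$. The profiles $1100$ and $0011$ get $1$, while $1010$ and $0101$ get $0$. Any weighted vote has the same total on the first two as on the last two, so $\varphi$ is not weighted.
\end{proof}

\subsection{Dropping an axiom : OC and U}

\begin{proposition}\label{linear}
If either OC or U is removed from Theorem \ref{main}(a), the least $\ell$ such that some weighted grading function is within $\ell$ ballots of $\varphi$ can be linear in the number of voters, even with a bounded number of ballots per voter.
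\end{proposition}

\begin{proof}
\emph{Without OC.} Take $\cA=\cB=\{0,1\}$ and four groups of $2q+1$ jurors. A group approves if at least $q+1$ of its members give $1$. Let $\varphi=1$ iff the first two groups approve, or the last two approve, or there are graders and they all give $1$. This is SP and U. Consider the profiles where the groups vote as blocs $1100$, $0011$, $1010$ and $0101$. No $q$ voters can change any of these four outcomes. A weighted function within $q$ ballots would reproduce all four, which is impossible as above.

\emph{Without U.} Take $\cA=\cB=\{1,2,3\}$ and $10q$ jurors, all also eligible for one other candidate $I$. Give $J$ the grade that its non-graders most often give to $I$, breaking ties downward. This is SP and OC. Let nobody grade $J$, and let three blocs of sizes $4q,3q,3q$ grade $I$. The bloc votes $312$ and $321$ give outcome $3$, whereas $311$ and $322$ do not. Fewer than $q/2$ voters cannot change any of these outcomes. A weighted function gives $3$ exactly when its vote at $3$ passes, and that vote has the same total on the first two profiles as on the last two. So it cannot reproduce all four outcomes.
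\end{proof}

Together with Theorem \ref{main}(b), the second example shows that SP and OC do not imply BC, even when $\cA=\cB$. This is why we state BC as a separate axiom.

\section{Symmetric juries and ranking}

Anonymity asks for invariance under all permutations of the jurors. Much less is needed to obtain equal weights: the rotations of a circle are enough.

\begin{corollary}[Equal weights]
In Theorem \ref{main}(a), suppose also that $\varphi$ depends only on the votes cast on $J$ and is invariant under a transitive group of permutations of the jurors. Then some anonymous proxy-free weighted grading function is within $L(n,3)+1$ ballots of $\varphi$.
\end{corollary}

\begin{proof}
By invariance, every image of the weighted vote at $t$ under the group satisfies the hypothesis of Lemma \ref{assemble}. If the average of these votes passes at $\bv$, one of them passes. If it fails, one of them fails. So the average satisfies the hypothesis too. By transitivity, its weights are the same for all jurors.
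\end{proof}

Theorem \ref{binary} does not need SP, so it also applies to ranking. Call a ranking function \emph{consistent on $(I,J)$} if the decision ``$I$ is ranked strictly above $J$'' is consistent. Applying the theorem to that decision gives a finite, non-anonymous counterpart of Smith's point systems \cite{Smith}, one pair at a time.

\begin{corollary}[Ranking]
Let a ranking function for $n$ voters, with at most $k\geq 2$ ballots each, be consistent on $(I,J)$. There are individual scores $s_i$ and a quota $c$ such that $I$ is ranked strictly above $J$ iff $\sum_i s_i(v_i)>c$, at every profile where no $L(n,k)$ voters can reverse that decision.
\end{corollary}

\section{Extensions and conclusion}

We do not know whether the logarithm in Theorem \ref{main}(a) can be replaced by a constant. Our constant is large, so the bounds have content only for large electorates. At profiles where a few voters can move the grade, the theorem only places $\psi$ between grades that they can produce. It is also not an equivalence: the weights are chosen separately for each threshold and the quotas may be nonzero, so $\psi$ need not itself be consistent. It would be interesting to know whether a consistent $\psi$ always exists.

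\medskip
\noindent\textbf{To conclude.}
On a common finite scale, a regulator who asks for SP, U and OC has little freedom beyond choosing weights and quotas. What freedom remains is bounded by the influence of logarithmically many jurors.

\appendix

\section{Lemmas for the proof}

Fix a consistent decision $\chi$. We discard any voter whose only ballot is $0$. Put
\[P=\chi^{-1}(1)\cup\{0\},\qquad Q=\chi^{-1}(0)\cup\{0\}.\]
These sets cover all profiles, meet only in $0$, and are closed under sums. Every sum of profiles below has disjoint terms, and $x-u$ means that the part $u$ of $x$ is made blank. We constantly use \emph{cancellation}:
\[u+u'\in P\ \text{ and }\ u'\in Q\quad\Longrightarrow\quad u\in P,\]
and the same with $P$ and $Q$ exchanged. Indeed, otherwise $u+u'$ would be a nonzero element of $P\cap Q$. In particular, if a sum of two profiles lies in $P$, so does one of them, and likewise for $Q$.

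An \emph{item} is a profile with exactly one nonzero ballot. It is \emph{positive} if it lies in $P$ and \emph{negative} otherwise. A \emph{bundle} is a possibly empty sum of items of one sign. For nonzero disjoint $u\in P$ and $u'\in Q$, we say that $u$ \emph{beats} $u'$ if $u+u'\in P$, and that $u'$ beats $u$ otherwise.

\begin{lemma}[A strong triple]\label{triple}
Every set $V$ of at least $5$ voters contains a set $D$ of at most $5$ voters and a bundle of three items on $D$ that beats every item of the opposite sign on $V\setminus D$.
\end{lemma}

\begin{proof}
First let $e_1,e_2,e_3,e_4$ be items of four distinct voters, each beating the next. Then $e_1$ beats $e_4$. For instance, if $e_1$ is positive, then $(e_1+e_2)+(e_3+e_4)\in P$, and we cancel $e_2+e_3\in Q$.

Suppose the lemma fails. A \emph{layer} is a set of three items of the same sign, belonging to distinct voters of $V$. A layer exists because $\#V\ge5$. Given a layer, we find an item of another voter that beats its sum. Adding this voter to $D$ and repeating, we find three such items on distinct voters. They form a new layer, and by cancellation each of them beats each item of the old one. This gives layers $\Lambda_0,\Lambda_1,\dots$ of alternating signs, with consecutive layers using disjoint sets of voters.

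We claim that if $q-p$ is positive and odd, then $e\in\Lambda_q$ beats $e'\in\Lambda_p$ whenever their voters differ. This holds for $q-p=1$. For $q-p\ge3$, choose $f\in\Lambda_{q-1}$ avoiding the voter of $e'$, and $f'\in\Lambda_{q-2}$ avoiding the voters of $e$ and $e'$. The four voters are distinct. Now $e$ beats $f$, which beats $f'$, which beats $e'$ by induction. The claim follows.

There are finitely many layers, so $\Lambda_p=\Lambda_q$ for some $p<q$, with $q-p$ even. The items of this layer both beat and are beaten by those of $\Lambda_{p+1}$, a contradiction.
\end{proof}

\begin{definition}[Token]
Let $D\subseteq V$. A nonzero negative bundle $g$ on $D$ is a \emph{negative token for $(V,D)$} if it has the following property.
\begin{quote}
(T) Let $z\in Q$ be blank on $D$ and have all its positive items on $V$. If $z'$ differs from $z$ only at one voter of $V\setminus D$, then $z'+g\in Q$.
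\end{quote}
A positive token is a negative token of the decision $1-\chi$.
\end{definition}

Note that $z$ may have negative items outside $V$. Taking $z=0$ shows that $e+g\in Q$ for every item $e$ on $V\setminus D$.

\begin{lemma}[Tokens exist]\label{token}
If $\#V\ge47$, there are $D\subseteq V$ with $\#D\le47$ and a positive or negative token for $(V,D)$ with at most $17$ items.
\end{lemma}

\begin{proof}
Apply Lemma \ref{triple} nine times, each time removing the voters it selects. Let $V'$ be the set of voters left. Five of the nine bundles have the same sign, say negative; call them $d_1,\dots,d_5$. Then $e+d_j\in Q$ for every item $e$ on $V'$.

The \emph{strength} $\sigma(f)$ of a negative item $f$ on $V'$ is the least number of items in a positive bundle on $V'$ that beats $f$, or $\infty$ if there is none. Let $f_1$ be a negative item on $V'$ of greatest strength. Let $f_2$ have greatest strength among the negative items of the other voters of $V'$. If either does not exist, put it equal to $0$. Let $D$ consist of $V\setminus V'$ and the voters of $f_1,f_2$, and put
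\[g=f_1+f_2+d_1+\dots+d_5.\]

\emph{Claim.} If $f$ is a negative item and $E$ a positive bundle, both on $V\setminus D$, and $E+f\in Q$, then $E+f_1+f_2+d_1+d_2+d_3\in Q$.

Since $f$ exists, $f_1$ and $f_2$ are nonzero and have strength at least $\sigma(f)$. If $\sigma(f)=\infty$, then $E+f_1\in Q$ and we are done. Otherwise let $F$ be a positive bundle on $V'$ with $\sigma(f)$ items and $F+f\in P$. Write $E=E_1+E_2$, where $E_1$ is the part of $E$ on the voters of $F$. The bundle $E_1$ has at most $\sigma(f_1)$ items. If it is nonempty, pair one item with $d_1$ and the rest with $f_1$. In all cases
\[E_1+f_1+d_1\in Q.\]

It remains to show $E_2+f_2+d_2+d_3\in Q$. This is clear if $E_2+d_2\in Q$. Otherwise let $B$ be a minimal part of $E_2$ with $B+d_2\in P$. It is nonempty. Pairing one of its items with $d_3$ and using minimality gives
\[B+d_2+d_3\in Q.\]
Let $e$ be the item of $F$ at the voter of $f_2$ if there is one, and any item of $F$ otherwise. Cancel $e+d_2\in Q$ from $(F+f)+(B+d_2)\in P$ to get
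\begin{equation}\label{aux}
(F-e)+f+B\in P.
\end{equation}
The bundle $F-e$ is disjoint from $f_2$ and has fewer than $\sigma(f_2)$ items, so $(F-e)+f_2\in Q$. Also $E_2+f\in Q$ by cancellation. Add these two profiles and cancel \eqref{aux}. This gives $(E_2-B)+f_2\in Q$. Adding $B+d_2+d_3$ proves the claim.

We now verify (T). Write $z=z_0+f$ and $z'=z_0+e'$, where $f$ and $e'$ are the ballots, possibly zero, of the voter who changes. Since $e'+d_5\in Q$, it suffices to prove $z_0+(g-d_5)\in Q$. This is clear if $z_0\in Q$. Otherwise $f$ is a negative item.

Removing all the positive items of $z_0$ leaves a profile in $Q$. So there is a minimal positive bundle $E$ contained in $z_0$ with $z_0-E\in Q$. It is nonempty and lies on $V\setminus D$. Let $a$ be one of its items. By minimality $z_0-E+a\in P$, and cancelling this from $z$ gives $(E-a)+f\in Q$. Apply the claim to $E-a$, then add $a+d_4\in Q$ and $z_0-E\in Q$. The result is $z_0+(g-d_5)\in Q$.
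\end{proof}

\section{Proof for Theorem \ref{binary}}\label{app:proof}

We reserve $O(\log(nk))$ tokens. If no weighted vote exists for the other voters, there are two lists of profiles, one accepted and one rejected, that use almost the same ballots. We halve both lists until each has one member, paying for rounding errors with tokens. The last two profiles give a contradiction.

\subsection{Choosing the committee}

Let $r=\lceil\log_2(n^2k)\rceil$. If $\#N\le4000r$, take $H=N$ and $h^-=h^+=0$, and choose the sign of $c$ according to $\chi(0)$.

Otherwise apply Lemma \ref{token} a total of $80r$ times, starting from $N$ and removing the selected set $D$ each time. Let $H$ be the set of removed voters. Then $\#H\le3760r$, so at least $47$ voters are always left. At least $40r$ tokens have the same sign. We assume it is negative and return to the other case at the end.

Number $40r$ negative tokens $g_1,\dots,g_{40r}$ in \emph{reverse} order of extraction, and let $g_\ell$ be a token for $(V_\ell,D_\ell)$. Put $N_0=N\setminus H$ and $N_s=N_0\cup D_1\cup\dots\cup D_s$. The sets $D_\ell$ are disjoint, and
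\begin{equation}\label{nested}
N_{\ell-1}\subseteq V_\ell\setminus D_\ell.
\end{equation}
Write $g(R)=\sum_{\ell\in R}g_\ell$ and $R^*=\{r+1,\dots,40r\}$. From now on, subscripts on $x$ and $y$ number profiles, and $x_j(i)$ is the ballot of voter $i$ in $x_j$.

For $0\le s\le r$ and $m=2^{r-s}$, a \emph{system of stage $s$} consists of the following.
\begin{enumerate}
\item[(i)] Profiles $x_1,\dots,x_m$ on $N_0$ and sets $R_j\subseteq R^*$, with $\#R_j\ge39r-5s$ and $x_j+g(R_j)\in P$.
\item[(ii)] Profiles $y_1,\dots,y_m\in Q$ on $N_s$, with all their positive items on $N_0$.
\item[(iii)] A permutation $\pi_i$ of $\{1,\dots,m\}$ for each $i\in N$, with at most $(1+31s)m$ \emph{defects} in total. A defect is a pair $(i,j)$ with $x_j(i)\ne y_{\pi_i(j)}(i)$.
\end{enumerate}

\subsection{Halving a system}

\begin{lemma}\label{halve}
If $s<r$ and a system of stage $s$ exists, then a system of stage $s+1$ exists.
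\end{lemma}

\begin{proof}
Group the $x_j$ into $m/2$ pairs, and do the same for the $y_j$. Each pair will produce one new profile.

\emph{Step 1: beads.} For each voter $i$, form a bipartite multigraph with one vertex for each $x$-pair and each $y$-pair. Call these vertices the \emph{beads} of $i$. For each $j$, draw an edge $(i,j)$ between the pair containing $x_j$ and the pair containing $y_{\pi_i(j)}$. The two edges at a bead correspond to the two members of its pair. The graph is a union of even cycles, possibly of length two. Colour the edges alternately $0$ and $1$ along each cycle.

A choice of colour at a bead selects one member of its pair. Given a choice at all the beads of a pair, its \emph{mixture} is the profile that takes, for each voter, the ballot of the selected member.

For an $x$-pair $\{j,j'\}$ we also share out the tokens. Consider the three cells $R_j\cap R_{j'}$, $R_j\setminus R_{j'}$ and $R_{j'}\setminus R_j$. Call $Z\subseteq R_j\cup R_{j'}$ \emph{balanced} if $|\#(Z\cap C)-\#C/2|\le1$ for each cell $C$. Balanced sets are closed under complementation. They are also connected under adding or deleting one element, since each nonempty cell allows an interval of at least two sizes. Put $Z_j=R_j\cap Z$ and $Z_{j'}=R_{j'}\setminus Z$. Then
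\begin{equation}\label{count}
\#Z_j\ge\#R_j/2-2>0,\qquad \#Z_{j'}\ge\#R_{j'}/2-2>0.
\end{equation}

An \emph{outcome} for a pair is a choice of colours at its beads, together with a balanced $Z$ for an $x$-pair. The \emph{half} of $y_j$ is its restriction to the voters at which it is selected. The half of $x_j$ is the corresponding restriction plus $g(Z_j)$. At any one outcome, the two halves of a pair are disjoint. A half is \emph{good} if it lies in $P$ in the case of $x_j$, and in $Q$ in the case of $y_j$.

Reversing all colour choices and complementing $Z$ replaces a half by its complement in $x_j+g(R_j)$ or in $y_j$. By cancellation, at least one of these two complementary halves is good.

\emph{Step 2: Borsuk--Ulam.} Lay out all the beads of all the voters as consecutive unit intervals of a segment. List the cycles one after another, each in cyclic order. A point $\xi$ of the unit sphere in $\mathbb R^{2m+1}$ divides the segment, by $2m$ cuts, into consecutive pieces with lengths proportional to $\xi_0^2,\dots,\xi_{2m}^2$. Let $p_b(\xi)$ be the length of the part of bead $b$ covered by pieces whose coordinate is positive. This is continuous in $\xi$, and $p_b(-\xi)=1-p_b(\xi)$.

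Let each bead choose colour $1$ with probability $p_b(\xi)$, and choose each $Z$ uniformly among balanced sets, all independently. For each of the $2m$ profiles $u$ in the lists, let $G_u(\xi)$ be the probability that its half is good. These functions are continuous, and Step 1 gives $G_u(\xi)+G_u(-\xi)\ge1$.

The Borsuk--Ulam theorem says that a continuous map from this sphere to $\mathbb R^{2m}$ takes the same value at two antipodal points. So there is $\xi$ with
\begin{equation}\label{bu}
G_u(\xi)=G_u(-\xi)\ge\tfrac12\qquad\text{for all }u.
\end{equation}

\emph{Step 3: matching the mixtures.} Call an edge \emph{intact} if its two beads have the same value $p_b\in\{0,1\}$, and \emph{broken} otherwise. A cycle with no cut in the interior of its interval has no broken edge. A cycle with $q\ge1$ such cuts has at most $2q$ broken edges between consecutive beads, and one closing edge. Hence at most $6m$ edges are broken in total.

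Call an intact edge \emph{kept} if its colour is the common value of its beads. Each intact edge is kept for exactly one of $\xi$ and $-\xi$. Replacing $\xi$ by $-\xi$ if necessary, we may assume that at most $(1+31s)m/2$ kept edges are defects.

For each voter the kept edges form a matching. Every bead that meets no broken edge is covered, so at most $6m$ beads of $x$-pairs are uncovered in total. Extend the matchings arbitrarily to bijections between $x$-pairs and $y$-pairs. Both ends of a kept edge select it with probability one. Therefore, whichever outcomes of positive probability we choose for the pairs, the mixtures have at most
\begin{equation}\label{defects}
(1+31s)\frac m2+6m
\end{equation}
defects under these bijections.

\emph{Step 4: rounding each pair.} Fix a pair. Join two of its outcomes of positive probability if they differ at one bead or in one element of $Z$. This graph is a product of connected graphs, so it is connected. By \eqref{bu}, the events ``the first half is good'' and ``the second half is good'' each have probability at least $1/2$. They either intersect or partition the vertices into two nonempty sets.

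In both cases there are equal or adjacent outcomes $o,o'$ such that the first half $u$ at $o$ and the second half $u'$ at $o'$ are good. If $u$ and $u'$ are disjoint, we take their sum. Otherwise they overlap in one token of an $x$-pair, or at the voter $i$ whose bead differs. We repair the overlap as follows.
\begin{itemize}
\item \emph{An $x$-pair sharing a token.} Delete that token from $u$. The result is in $P$ by cancellation.
\item \emph{An $x$-pair overlapping at $i\in N_0$.} Delete from $u$ its item $e$ at $i$ and one token $g_\ell$, which exists by \eqref{count}. Since $e+g_\ell\in Q$, the result is in $P$.
\item \emph{A $y$-pair overlapping at $i\in N_s$.} Make $u$ blank at $i$ and add $g_{s+1}$. The result is in $Q$ by (T) and \eqref{nested}.
\end{itemize}
Then add $u'$, which is now disjoint from the repaired profile.

An $x$-pair yields a profile $x+g(R)\in P$ with $x$ on $N_0$. By \eqref{count}, $\#R\ge39r-5s-5$. The profile $x$ differs from the mixture at $o$ in at most one ballot. A $y$-pair yields a profile in $Q$ on $N_{s+1}$, with all its positive items on $N_0$. It differs from the mixture at $o$ in at most $1+17$ ballots.

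These differences add at most $19m/2$ defects to \eqref{defects}. The total is at most $(1+31(s+1))m/2$, as required.
\end{proof}

\begin{lemma}\label{last}
There is no system of stage $r$.
\end{lemma}

\begin{proof}
Such a system has $m=1$. It gives $x+g(R)\in P$ with $\#R\ge34r$, and $y\in Q$ differing from $x$ at no more than $1+31r\le\#R$ voters, all in $N_r$.

Starting from $y$, change these ballots one at a time to those of $x$. At each change add an unused token $g_\ell$ with $\ell\in R$. Since $\ell>r$, the changed voter is in $V_\ell\setminus D_\ell$ by \eqref{nested}. The current profile is blank on $D_\ell$ and has all its positive items on $N_0$. So (T) keeps it in $Q$.

Finally add the unused tokens of $R$. We obtain $x+g(R)\in Q$, which is a nonzero element of $P\cap Q$. This is impossible.
\end{proof}

\subsection{Separation}

Among the profiles on $N_0$, let
\[\mathcal X=\{x:\chi(x+g(R^*))=1\},\qquad \mathcal Y=\{y:\chi(y)=0\}.\]
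Encode a profile as the $0$--$1$ vector whose coordinate $(i,b)$ indicates that voter $i$ casts $b\in X_i$. We claim that $\mathcal X$ and $\mathcal Y$ have disjoint convex hulls.

Otherwise there are distributions on $\mathcal X$ and $\mathcal Y$ with the same marginals $p_{i,b}$. Draw $m=2^r\ge n^2k$ profiles from each, all independently. Let $\delta_{i,b}$ be the difference between the numbers of times $i$ casts $b$ in the two samples. It has mean zero and variance at most $2mp_{i,b}$. The best permutation $\pi_i$ has $\frac12\sum_b|\delta_{i,b}|$ defects. By Cauchy--Schwarz, the expected total number of defects is at most
\[\frac12\sum_i\sum_b\sqrt{2mp_{i,b}}\le n\sqrt{mk}\le m.\]
So some pair of samples, with every $R_j=R^*$, is a system of stage $0$. This contradicts Lemmas \ref{halve} and \ref{last}.

Disjoint polytopes are strictly separated by a hyperplane. Hence there are scores $s_i$ and a quota $c$ such that the total score is above $c$ on $\mathcal X$ and below $c$ on $\mathcal Y$. If one of the sets is empty, zero scores and a suitable $c$ will do. This gives \eqref{sandwich} with $h^-=g(R^*)$ and $h^+=0$.

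If the tokens are positive, apply the same argument to $1-\chi$ and negate the scores and the quota. Since the separation is strict, \eqref{sandwich} holds with $h^-=0$ and $h^+=g(R^*)$.

Now suppose $\chi$ is nondecreasing, and replace $s_i(b)$ by $\min_{b'\ge b}s_i(b')$. The new scores are nondecreasing. They are no larger than the old ones, so the second implication of \eqref{sandwich} is preserved. The new total score of $x$ is the old total score of some $x'\ge x$ on $N\setminus H$. If $\chi(x+h^-)=1$, then $\chi(x'+h^-)=1$, so the first implication is preserved too.

Finally, subtracting $s_i(0)$ from each $s_i$ and adjusting $c$ gives $s_i(0)=0$. \qed

\end{document}
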